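# Optimal Multiple Importance Sampling for Convex Losses and Unknown Sample Dependence

Claude

*Autonomous unpublished manuscript*

The optimal weights of Kondapaneni et al. for multiple importance sampling (MIS) rest on two premises: the samples are independent, and error is measured by variance. We relax both. The samples form independent groups, the joint law within each group is unknown, and the risk is the worst-case expectation of any coercive convex loss. For every integrable integrand, we prove that optimal weights exist and can be described by a single monotone curve. The earlier solution corresponds to a straight line. Weights of this form are exactly those whose per-sample contributions cannot be improved in convex order. For the worst-case variance, the curve solves an explicit convex program related to quantile regression. With groups of at most $m$ samples, the supremum of the resulting gain over the earlier weights is exactly $(1+\sqrt m)^2/4$. For suitable other losses, the gain is unbounded even with two independent samples.

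CCS Concepts: • **Mathematics of computing → Probability and statistics**.

Additional Key Words and Phrases: multiple importance sampling, correlated samples, convex order, quantile regression

## 1 INTRODUCTION

An MIS estimator [Veach and Guibas 1995] divides an integrand among several sampling techniques by means of weighting functions. Kondapaneni et al. [2019, Theorem 5.2] found the division with the least variance for independent samples. It is the balance heuristic combined with a control variate fitted by least squares.

Two common situations lie outside that theorem. First, renderers reuse subpaths and random numbers, which correlates their samples in ways that are hard to quantify. Second, a user may care more about outliers, or less, than the variance does. We show that in either situation the least-squares weights can be far from optimal, and that refitting their coefficients need not close the gap.

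We solve the weighting problem for every convex loss that tends to infinity in both directions, in the worst case over the dependence inside prescribed, mutually independent groups of samples. An optimum always has the form

$$w_i(x)=\frac{c_i(\lambda(x))\,p_i(x)}{\sum_j c_j(\lambda(x))\,p_j(x)},\qquad\text{where}\quad \sum_j c_j(\lambda(x))\,p_j(x)=f(x), \tag{1}$$

and the $c_i$ are nondecreasing functions of one variable. This is a balance heuristic whose sample counts are signed and vary with a scalar *level* $\lambda(x)$. As in the earlier work, the optimum depends on the integrand $f$, and samples at zeros of $f$ may contribute.

We then determine the $c_i$ for the worst-case variance, for any loss under completely unknown dependence, and for power losses with exponent above one under independence. Squared loss with groups of size one gives back the theorem of Kondapaneni et al. Finally, we quantify the gain over their weights.

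## 2 PREVIOUS WORK

*Optimal weights.* The estimator of Kondapaneni et al. [2019] has the control variate form studied by Owen and Zhou [2000]. He and Owen [2014] optimize its coefficients together with the mixture probabilities. Huh and Seo [2026] carry the variational derivation over to off-policy evaluation and interpret its linear system as a projection. These results concern the variance of independent samples.

*Corrected heuristics.* Grittmann et al. [2019] and Sbert and Elvira [2019] rescale the terms of the balance heuristic. Grittmann et al. [2021] use path-dependent factors to account for shared prefixes, and Hua et al. [2025] optimize correction factors during rendering. These methods work within chosen families of weights, whereas we optimize over all weights.

*Risk sharing.* When all densities coincide, dividing an integrand is the same as sharing a risk. In that case our Theorem 5.2(a) is known from the comonotone improvement theorem [Landsberger and Meilijson 1994; Ludkovski and Rüschendorf 2008; Carlier et al. 2012], which inspired our approach. Risk sharing under different measures has also been studied [Liebrich 2021], but there the shares have a prescribed plain sum. In MIS the sum is weighted by the densities, and this permits a single curve with no assumption on how they relate. Our treatment of worst-case dependence uses classical comonotone bounds [Meilijson and Nádas 1979; Dhaene et al. 2002].

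*Quantile regression.* The programs in Sec. 6 are constrained forms of the regression of Koenker and Bassett [1978]. Carlier et al. [2016] study related representations of a response through coefficients that depend on a scalar rank.

## 3 MULTIPLE IMPORTANCE SAMPLING

*Strategies.* Let $D$ be a Polish space with a $\sigma$-finite Borel measure $dx$. We estimate $F=\int_D f\,dx$, for integrable $f$, from samples $X_1,\dots,X_M$ with densities $p=(p_1,\dots,p_M)$. A technique used several times is listed several times. We assume $p_\Sigma=\sum_i p_i>0$ on $D$. An index $i$ is *active* at $x$ if $p_i(x)>0$. Sums and vector comparisons at a point $x$ involve only its active indices.

A *strategy* is a vector of functions $h_i\in L^1(p_i)$ such that $p\cdot h=f$ almost everywhere. Its estimator

$$\langle F\rangle_h=\sum_{i=1}^M h_i(X_i)$$

is unbiased under every joint law of the samples. The corresponding weights are $w_i=p_ih_i/f$. If $f$ has no zeros, strategies are just MIS weights of unrestricted sign. At zeros of $f$ we allow nonzero contributions, as do Kondapaneni et al. [2019, Sec. 7.3].

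*Risk.* Fix a partition of $\{1,\dots,M\}$ into *groups*. Let $\mathcal P$ be the set of joint laws with marginals $p_i$ under which the groups are mutually independent. For example, a group may hold all connections made from one pair of subpaths. A *loss* is a convex function $\ell:\mathbb R\to[0,\infty)$ with $\ell(y)\to\infty$ as $|y|\to\infty$. The *risk* is

$$R_\ell(h)=\sup_{P\in\mathcal P}\mathrm E_P\,\ell(\langle F\rangle_h-F).$$

For $\ell(y)=y^2$ this is the worst-case variance, denoted $W(h)$. We write $V(h)$ for the variance when all samples are independent.

*Convex order.* For integrable variables, $Y\le_{\rm cx}Z$ means that $\mathrm E\phi(Y)\le \mathrm E\phi(Z)$ for all convex $\phi$. A strategy $h'$ *dominates* $h$ if $h_i'(X_i)\le_{\rm cx}h_i(X_i)$ for every $i$. Throughout, the $U_g$ are independent uniform variables on $(0,1)$, one for each group $g$. Appendix A derives the following from standard facts.

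**Lemma 3.1.** *Let $Q_i$ be the quantile function of $h_i(X_i)$, and put $Y_g=\sum_{i\in g}Q_i(U_g)$. Then $R_\ell(h)=\mathrm E\,\ell(\sum_gY_g-F)$. If $h'$ dominates $h$, then $R_\ell(h')\le R_\ell(h)$ for every loss and every grouping.*

*Straight strategies.* Take $\alpha\in\mathbb R^M$ and a probability vector $s$ with $p\cdot s>0$. We call the strategy

$$h=\alpha+s\,\frac{f-p\cdot\alpha}{p\cdot s} \tag{2}$$

*straight*, because its values lie on a line. This family contains every balance heuristic with constant correction factors, combined with any control variate spanned by the densities. When $\int f^2/p_\Sigma<\infty$, the theorem of Kondapaneni et al. says that $V$ is minimized by the straight strategy $h^\circ$ in which $s_i=1/M$ and $\alpha$ minimizes

$$\int_D\frac{(f-p\cdot\alpha)^2}{p_\Sigma}\,dx. \tag{3}$$

## 4 REVISITING THE LEAST-SQUARES WEIGHTS

### 4.1 Shared random numbers

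Let $p_1$ be uniform on $[-1,1]$, let $p_2$ be uniform on $[-3,3]$, and let $f$ be the indicator of $[0,1]$. The first technique alone has variance $1$. With $e(x)=\frac34\operatorname{sgn}(x)\mathbf 1_{|x|\le1}$, we have $h^\circ=(1+e,e)$ and $V(h^\circ)=3/4$.

Now generate both samples from one random number, so that $X_2=3X_1$. The two contributions have covariance $3/16$, and the variance rises to $9/8$. The combination has become worse than one of its parts.

### 4.2 A penalty on outliers

Let $D$ consist of the points $(k,u)\in\{1,2\}\times(0,1)$. Take two independent samples, with $p=(\frac23,\frac13)$ for $k=1$ and $p=(\frac13,\frac23)$ for $k=2$. For $0<\varepsilon\le\frac14$, put

$$h^*=(\mathbf 1_{u>\varepsilon},\ \mathbf 1_{u>1-\varepsilon}),\qquad f=p\cdot h^*,\qquad \ell(y)=|y|+\varepsilon^{-2}(|y|-1)_+ .$$

The error of $h^*$ lies in $\{-1,0,1\}$ and is nonzero with probability at most $2\varepsilon$, so $R_\ell(h^*)\le2\varepsilon$. Every straight strategy has risk at least $1/126$ (Appendix E).

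The values of $h^*$ are $(0,0)$, $(1,0)$ and $(1,1)$. No line passes close to all three, but a monotone curve passes through them. This suggests the general solution.

## 5 OPTIMAL MIS WEIGHTS

**Problem 1.** *Given $f$, the densities, the groups and a loss $\ell$, minimize $R_\ell(h)$ over all strategies.*

**Definition 5.1.** A strategy $h$ is a *level strategy* if there are a continuous curve $c:[-\infty,\infty]\to[-\infty,\infty]^M$ with nondecreasing coordinates and a measurable function $\lambda:D\to[-\infty,\infty]$ such that

$$h_i(x)=c_i(\lambda(x))\quad\text{for almost every $x$ and all active $i$.}$$

Its weights are given by (1). The curve determines the strategy, since by monotonicity all solutions of $p(x)\cdot c(\lambda)=f(x)$ give the same active coordinates.

**Theorem 5.2.** *Let $f$ be integrable, and let $p_1,\dots,p_M$ be any densities with $p_\Sigma>0$.*

*(a) Every strategy is dominated by a level strategy. A strategy is dominated by no other strategy if and only if it is a level strategy.*

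*(b) For every loss and every grouping, some level strategy solves Problem 1.*

*(c) The minimal risk equals the minimum of*

$$\mathrm E\,\ell\Big(\sum_g\sum_{i\in g}Q_i(U_g)-F\Big)$$

*over nondecreasing integrable functions $Q_i$ on $(0,1)$ that satisfy $\sum_i\int_0^1Q_i=F$ and*

$$\int_Bf\,dx\le\sum_i\int_{1-p_i(B)}^1Q_i(u)\,du\quad\text{for all measurable }B\subset D, \tag{4}$$

*where $p_i(B)=\int_Bp_i\,dx$.*

The proof is in Appendix B, apart from the existence of a minimizer, which is in Appendix C. The replacement in (a) depends on neither the loss nor the grouping. By Lemma 3.1, it is at least as good for all of them simultaneously. Part (c) is a convex program with linear constraints. Its unknowns are functions of one variable, whatever the dimension of $D$.

## 6 OPTIMAL WEIGHTS AS QUANTILE REGRESSION

We now identify the optimal curve. The proofs for this section are in Appendix D.

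### 6.1 Worst-case variance

A *unit-speed curve* is a map $c:\mathbb R\to\mathbb R^M$ with nondecreasing coordinates such that

$$\sum_{i\in g}\big(c_i(t)-c_i(0)\big)=t\quad\text{for every group $g$ and every $t$.}$$

These curves form a convex set, and their coordinates are 1-Lipschitz. We define $c(\pm\infty)$ by limits and put

$$\lambda(x)=\inf\{t\in\mathbb R:p(x)\cdot c(t)\ge f(x)\},\qquad h_i^c=c_i(\lambda)+\frac{f-p\cdot c(\lambda)}{p_\Sigma}. \tag{5}$$

The last term can be nonzero only where $\lambda=\pm\infty$. Let $\rho_t(y)=y_+$ for $t\ge0$ and $\rho_t(y)=(-y)_+$ for $t<0$, and define

$$\Lambda_c(t)=\int_D\rho_t\big(f-p\cdot c(t)\big)\,dx,\qquad J(c)=2\int_{\mathbb R}\Lambda_c(t)\,dt.$$

The functional $J$ is convex and involves no joint law.

**Theorem 6.1.** *Suppose that $\int f^2/p_\Sigma<\infty$, and fix any grouping. For every unit-speed curve, $h^c$ is a strategy with $W(h^c)\le J(c)$. Moreover,*

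$$\min_hW(h)=\min_cJ(c)<\infty.$$

*The optimal strategies are exactly the $h^c$ for which $c$ minimizes $J$. For these, the last term in (5) vanishes almost everywhere.*

If all groups have size one, the unit-speed curves are the lines $c_i(t)=\alpha_i+t$. Integrating over $t$ then turns $J$ into (3). Its normal equations, after copies of each technique are collected, are the system $\mathbf A\boldsymbol\alpha=\mathbf b$ of Kondapaneni et al.

### 6.2 Completely unknown dependence

With one group, the same construction handles every loss. Write $\ell''$ for the second derivative of $\ell$ as a measure, and put

$$\Phi(z)=\int_D(f-p\cdot z)_+\,dx,\qquad z\in\mathbb R^M.$$

**Theorem 6.2.** *Let all samples form one group, and let $c$ range over the unit-speed curves with $\sum_ic_i(0)=F$. For every loss,*

$$\min_hR_\ell(h)=\ell(0)+\min_c\int_{\mathbb R}\Lambda_c(t)\,\ell''(dt), \tag{6}$$

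*and every minimizing curve gives an optimal strategy $h^c$. A single strategy is optimal for all losses if and only if there is such a curve for which, at every $t$, the point $c(t)$ minimizes $\Phi$ on the hyperplane $\sum_iz_i=F+t$.*

The Lagrangian $\Phi(z)+(1-u)\sum_iz_i$ is, up to a constant, the objective for the $u$-quantile regression of $f/p_\Sigma$ on the ratios $p_i/p_\Sigma$ under the measure $p_\Sigma\,dx$. Quantile regression thus plays the role that least squares plays under independence.

### 6.3 Independent samples and power losses

The next condition is an analog of the risk-sharing rule of Borch [1962].

**Proposition 6.3.** *Let the samples be independent, let $\ell(y)=|y|^r$ with $1<r<\infty$, and let $h$ have finite risk. Put*

$$\psi_i(y)=\mathrm E\,\ell'\Big(y+\sum_{j\ne i}h_j(X_j)-F\Big).$$

*Then $h$ is optimal if and only if, at almost every $x$, the value $\psi_i(h_i(x))$ is the same for all active $i$.*

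The optimal curve is therefore $c_i=\psi_i^{-1}$. For $r=2$ it is a line. For $r=4$, let $\mu_j,\sigma_j^2,\tau_j$ be the mean, variance and third central moment of $h_j(X_j)$. These $3M$ numbers determine the curve through

$$\tfrac14\psi_i(y)=(y-\mu_i)^3+3(y-\mu_i)\sum_{j\ne i}\sigma_j^2+\sum_{j\ne i}\tau_j .$$

## 7 GAIN OVER CONTROL VARIATES

The following results compare the optimum with $h^\circ$ and with the whole family (2). Their proofs are in Appendix E. Put $\kappa_m=(1+\sqrt m)^2/4$.

**Theorem 7.1.** *(a) If $\int f^2/p_\Sigma<\infty$ and every group has at most $m$ samples, then $W(h^\circ)\le\kappa_m\min_hW(h)$.*

*(b) For every $m\ge2$ and $\varepsilon>0$, there is a problem with bounded $f\ge0$ and one group of $m$ samples, together with a joint law under which every straight strategy has variance greater than $(\kappa_m-\varepsilon)\min_hW(h)$.*

The joint law in (b) is the same for all straight strategies. Tuning $\alpha$ and $s$ to that law therefore cannot remove the gap.

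**Theorem 7.2.** *Consider two independent samples, and let $K>0$.*

*(a) For each $r\in[1,\infty)$ with $r\ne2$, and $\ell(y)=|y|^r$, there is a problem with bounded $f\ge0$ in which $R_\ell(h^\circ)>K\min_hR_\ell(h)$.*

*(b) There are a problem with bounded $f\ge0$ and a loss, both depending on $K$, for which every straight strategy has risk greater than $K\min_hR_\ell(h)$.*

## 8 LIMITATIONS AND FUTURE WORK

*Fitting the curve.* In practice the optimal curve must be estimated. Since $J$ is an integral over $D$, the balance heuristic estimates it without bias under any dependence, and the estimate is convex in $c$. A curve fitted on independent pilot samples keeps (5) unbiased. We have not analyzed the convergence of such a fit or tested it in a renderer. The examples behind Sec. 7 are extremal and do not predict typical gains.

*The dependence model.* Our weights are optimal in the worst case within each group. For a particular known joint law, such as one designed to give negative correlation, other weights may do better. We also keep the techniques and sample counts fixed.

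## 9 CONCLUSION

For coercive convex losses and unknown dependence within independent groups, MIS always has an optimum described by a monotone curve. The control variate form of the known solution is the case in which this curve is straight. Allowing it to bend can reduce the worst-case variance by a factor linear in the group size, and other risks by an unbounded factor.

## A CONVEX ORDER

For an integrable variable $Y$, let $Q_Y$ be its quantile function and $S_Y(t)=\mathrm E(Y-t)_+$ its *stop-loss function*. Let $U$ be uniform on $(0,1)$. We use these standard facts [Müller and Stoyan 2002; Dhaene et al. 2002; Denneberg 1994].

- **(A1)** $Y\le_{\rm cx}Z$ if and only if $\mathrm EY=\mathrm EZ$ and $S_Y\le S_Z$.
- **(A2)** A convex function $S$ is the stop-loss function of a variable with mean $\mu$ if and only if $S(t)-(\mu-t)_+\to0$ as $t\to\pm\infty$. In that case $S(t)\ge(\mu-t)_+$.
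- **(A3)** $\int_{1-u}^1Q_Y=\inf_t\,(tu+S_Y(t))$ for $0\le u\le1$.
- **(A4)** Sums of independent variables preserve $\le_{\rm cx}$.
- **(A5)** If $Y_i\le_{\rm cx}Z_i$ for all $i$, then $\sum_iY_i\le_{\rm cx}\sum_iQ_{Z_i}(U)$, whatever the joint law of the $Y_i$.
- **(A6)** If $Y=\sum_iQ_i(U)$ with nondecreasing $Q_i$, there are nondecreasing $\theta_i:\mathbb R\to\mathbb R$ such that $\sum_i\theta_i(y)=y$ for all $y$ and $Q_i(U)=\theta_i(Y)$ almost surely.

*Proof of Lemma 3.1.* Let $h'$ dominate $h$, possibly with $h'=h$. Applying (A5) within groups and (A4) across groups gives $\langle F\rangle_{h'}\le_{\rm cx}\sum_gY_g$ under every $P\in\mathcal P$. For $h'=h$ this bound is attained: given the $U_g$, draw each $X_i$ with $i\in g$ independently from its conditional law given $h_i(X_i)=Q_i(U_g)$. Both claims follow. ∎

## B PROOF OF THEOREM 5.2: OPTIMAL WEIGHTS

We first describe the laws that a strategy can achieve, using a separation argument in the manner of Strassen [1965].

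**Lemma B.1.** *Let $Z_1,\dots,Z_M$ be integrable variables whose means sum to $F$, with stop-loss functions $S_i$ and quantile functions $Q_i$. The following are equivalent:*

1. *Some strategy satisfies $h_i(X_i)\le_{\rm cx}Z_i$ for all $i$.*
2. *$\Phi(z)\le\sum_iS_i(z_i)$ for all $z\in\mathbb R^M$.*
3. *The inequalities (4) hold.*

*Proof.* To get 2 from 1, integrate $(f-p\cdot z)_+\le\sum_ip_i(h_i-z_i)_+$.

Given 2, every $B$ and $z$ satisfy

$$\int_Bf\le\sum_iz_ip_i(B)+\Phi(z)\le\sum_i\big(z_ip_i(B)+S_i(z_i)\big).$$

Taking the infimum over $z$ and using (A3) gives 3.

Assume 3, and let $\mathcal K_i=\{k\in L^1(p_i):k(X_i)\le_{\rm cx}Z_i\}$. This set contains the constant $\mathrm EZ_i$, and it is closed and convex by (A1). It is uniformly integrable because $\mathrm E(|k(X_i)|-n)_+\le\mathrm E(|Z_i|-n)_+$. By the Dunford–Pettis theorem it is weakly compact. Hence $\mathcal K=\{p\cdot h:h_i\in\mathcal K_i\}$ is a closed, bounded, convex subset of $L^1(dx)$.

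Suppose that $f\notin\mathcal K$. Then some bounded $\phi$ satisfies $\int f\phi>\sup_{k\in\mathcal K}\int k\phi$. By uniform approximation we may take $\phi$ simple, and write

$$\phi=b_0+\sum_{k=1}^nb_k\mathbf 1_{B_k},\qquad b_1,\dots,b_n>0,\qquad B_1\subset\dots\subset B_n.$$

Put $B_0=\emptyset$ and $B_{n+1}=D$. On $B_k\setminus B_{k-1}$, let $h_i$ be the average of $Q_i$ over the interval $(1-p_i(B_k),1-p_i(B_{k-1}))$, or zero if that interval is empty. Then $h_i(X_i)$ has the law of a conditional expectation of $Q_i(U)$, so $h_i\in\mathcal K_i$. By (4), $\int_{B_k}f\le\int_{B_k}p\cdot h$ for each $k$, and both integrals over $D$ equal $F$. Thus $\int f\phi\le\int(p\cdot h)\phi$, a contradiction. ∎

Part (c) of the theorem follows from this lemma, Lemma 3.1, (A4), (A5) and the existence of a minimizer. Part (b) follows by applying (a) to that minimizer. We prove (a) in four steps.

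*Step 1: Every strategy is dominated by an undominated one.* By the argument above, the strategies dominating a given one form a convex, weakly compact set. The functional

$$\Psi(h)=\sum_i\mathrm E\sqrt{1+h_i(X_i)^2}$$

is continuous and strictly convex, so it has a unique minimizer on this set. This device is familiar from risk sharing [Carlier et al. 2012]. Any strategy dominating the minimizer lies in the same set and has no larger $\Psi$. It therefore equals the minimizer.

*Step 2: The contact set.* For a strategy $h$, let $\mu_i$ and $S_i$ be the mean and stop-loss function of $h_i(X_i)$. For $z\in[-\infty,\infty]^M$ define

$$G(z)=\int_D\min\Big\{\sum_ip_i(h_i-z_i)_+,\ \sum_ip_i(z_i-h_i)_+\Big\}\,dx.$$

For finite $z$, the identity $\min(a,b)=a-(a-b)_+$ gives

$$G(z)=\sum_iS_i(z_i)-\Phi(z). \tag{7}$$

By Fatou's lemma $G$ is lower semicontinuous, so $\Gamma=\{G=0\}$ is compact. A point $z$ belongs to $\Gamma$ exactly when, at almost every $x$, either $h(x)\ge z$ or $h(x)\le z$ in all active coordinates. It follows that $\Gamma$ contains $(-\infty,\dots,-\infty)$ and $(\infty,\dots,\infty)$, and that it is closed under coordinatewise maximum $\vee$ and minimum $\wedge$.

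Now let $h$ be undominated. We claim that for every $i$ and every real $t$, some $z\in\Gamma$ has $z_i=t$. As with the conjugation of potentials in optimal transport, define

$$\widetilde S(t)=\sup\Big\{\Phi(z)-\sum_{j\ne i}S_j(z_j):z\in\mathbb R^M,\ z_i=t\Big\}.$$

This is a supremum of convex functions of $t$, and $\widetilde S\le S_i$ by (7). Sending the other coordinates to $+\infty$ and using $\Phi\ge0$ gives $\widetilde S\ge0$. Sending them to $-\infty$ and using $\Phi(z)\ge F-\sum_jz_j$ with (A2) gives $\widetilde S(t)\ge\mu_i-t$. By (A2), $\widetilde S$ is therefore a stop-loss function with mean $\mu_i$.

Condition 2 of Lemma B.1 still holds when $S_i$ is replaced by $\widetilde S$. The strategy supplied by the lemma dominates $h$, so it equals $h$. Hence $\widetilde S=S_i$. By (7), the infimum of $G$ on the compact set $\{z_i=t\}$ is zero. Lower semicontinuity proves the claim.

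*Step 3: An undominated strategy is a level strategy.* By Zorn's lemma, choose a maximal totally ordered subset $\mathcal C$ of $\Gamma$. It contains the two corners named above. It is compact, since its closure is also totally ordered. The map $\sigma(z)=\sum_i\arctan z_i$ is continuous and strictly increasing on $\mathcal C$, so it is a homeomorphism onto its image.

Suppose that this image has a gap, with endpoints $\sigma(a)<\sigma(b)$. Choose $i$ and a real $t$ with $a_i<t<b_i$, and take $z\in\Gamma$ with $z_i=t$. The point $(z\vee a)\wedge b$ belongs to $\Gamma$, lies between $a$ and $b$, and differs from both. This contradicts maximality. Therefore $c(t)=\sigma^{-1}(M\arctan t)$ is a continuous nondecreasing curve in $\Gamma$ joining the corners.

For almost every $x$, we have $h(x)\ge c(t)$ or $h(x)\le c(t)$ at each rational $t$, and then at every $t$ by continuity. The sets $\{t:h(x)\ge c(t)\}$ and $\{t:h(x)\le c(t)\}$ are closed and nonempty, and they cover $[-\infty,\infty]$. They thus share a point $t_0$. Let $\lambda(x)$ be the largest point of the first set. Then

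$$c(\lambda(x))\le h(x)\le c(t_0)\le c(\lambda(x)).$$

The function $\lambda$ is measurable because $\{\lambda\ge t\}=\{x:h(x)\ge c(t)\}$.

*Step 4: A level strategy is undominated.* Let $h=c(\lambda)$, and let $h'$ dominate $h$, with stop-loss functions $S_j'\le S_j$. Fix $i$ and a real $t$. If $t$ is outside the range of $c_i$, then $h_i(X_i)$ lies on one side of $t$, so $S_i(t)=(\mu_i-t)_+\le S_i'(t)$.

Otherwise take $z=c(t_0)$ with $z_i=t$. For $n\ge|t|$, let $z^n$ be $z$ with its coordinates clipped to $[-n,n]$. Bound the minimum in $G(z^n)$ by its second entry on $\{\lambda\ge t_0\}$ and by its first entry elsewhere. This gives

$$G(z^n)\le\sum_j\mathrm E(|h_j(X_j)|-n)_+\longrightarrow0.$$

By (7), and Lemma B.1 applied to $h'$,

$$0\le S_i(t)-S_i'(t)\le\sum_j\big(S_j(z_j^n)-S_j'(z_j^n)\big)\le G(z^n).$$

Thus $S_i'=S_i$ for all $i$. The strictly convex functional $\Psi$ is then constant on the convex set of strategies dominating $h$, so that set is $\{h\}$. ∎

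## C SOLUTION EXISTENCE

If all risks are infinite, the balance heuristic $h_i=f/p_\Sigma$ is a minimizer. Otherwise take a minimizing sequence $h^n$ with bounded risks, and let $\mu^n$ be its vector of means. The independent law belongs to $\mathcal P$, so conditioning on $X_i$ and using Jensen's inequality gives

$$\mathrm E\,\ell(h_i^n(X_i)-\mu_i^n)\le R_\ell(h^n).$$

Since $\ell(y)\ge a|y|-b$ for some $a>0$ and $b$, the functions $h_i^n-\mu_i^n$ are bounded in $L^1(p_i)$. Hence $p\cdot\mu^n=f-p\cdot(h^n-\mu^n)$ is bounded in $L^1(dx)$.

A constant vector $v$ with $p\cdot v=0$ almost everywhere has $\sum_iv_i=0$. Subtracting it from a strategy leaves the estimator unchanged. We may therefore take each $\mu^n$ orthogonal to all such vectors. On that subspace $v\mapsto\|p\cdot v\|_1$ is a norm, so $\mu^n$ is bounded. Each sequence $h_i^n$ is then bounded in $L^1(p_i)$.

The theorem of Komlós [1967] states that an $L^1$-bounded sequence on a finite measure space has a subsequence whose Cesàro means converge almost everywhere to an integrable function. Apply it on the disjoint union of the spaces $(D,p_i\,dx)$. The limit $h$ satisfies $p\cdot h=f$. For each $P\in\mathcal P$, convexity and Fatou's lemma give $\mathrm E_P\,\ell(\langle F\rangle_h-F)\le\inf R_\ell$. Thus $h$ is a minimizer. ∎

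## D PROOFS FOR SECTION 6

Every finite convex function satisfies

$$\ell(y)=\ell(0)+\ell'_-(0)\,y+\int_{\mathbb R}\rho_t(y-t)\,\ell''(dt). \tag{8}$$

In particular, $y^2=2\int\rho_t(y-t)\,dt$. Each $\rho_t$ is positively homogeneous and subadditive. It is additive on a collection of numbers exactly when they are all nonnegative or all nonpositive, in which case we say that they *share a sign*.

*From a curve to a strategy.* Let $c$ have unit speed.

- If $\lambda(x)$ is finite, then $p\cdot c(\lambda)=f$ by continuity.
- If $\lambda(x)=\infty$, then $p\cdot c(t)<f$ for all $t$. The active limits $c_i(\infty)$ are finite, and the last term in (5) is nonnegative.
- If $\lambda(x)=-\infty$, then $p\cdot c(t)\ge f$ for all $t$. The active limits $c_i(-\infty)$ are finite, and that term is nonpositive.

In every case $p\cdot h^c=f$, and for each $t$ the active numbers $h_i^c(x)-c_i(t)$ share a sign. In particular, $\sum_ip_i|h_i^c-c_i(0)|=|f-p\cdot c(0)|$, so $h^c$ is integrable and is a strategy.

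Put $T_g=\sum_{i\in g}(h_i^c(X_i)-c_i(0))$. Under every $P\in\mathcal P$,

$$\sum_g\mathrm E\rho_t(T_g-t)\le\sum_i\mathrm E\rho_t\big(h_i^c(X_i)-c_i(t)\big)=\Lambda_c(t). \tag{9}$$

*From a strategy to a curve.* Given $h$, apply (A6) to each $Y_g$ of Lemma 3.1. For $i\in g$ put $c_i^h(t)=\theta_i(\mathrm EY_g+t)$. This is a unit-speed curve with $\sum_ic_i^h(0)=F$. Within a group, the numbers $\theta_i(Y_g)-c_i^h(t)$ share a sign. Therefore

$$\sum_g\mathrm E\rho_t(Y_g-\mathrm EY_g-t)=\sum_i\mathrm E\rho_t\big(h_i(X_i)-c_i^h(t)\big)\ge\Lambda_{c^h}(t). \tag{10}$$

*Proof of Theorem 6.1.* The groups are independent, so the variance of $\langle F\rangle_{h^c}$ is at most $\sum_g\mathrm ET_g^2$. Integrating (9) and (10) against $2\,dt$ gives

$$W(h^c)\le J(c),\qquad J(c^h)\le W(h).$$

By Appendix C, the two minima exist and are equal. They are finite because the balance heuristic has square-integrable contributions. Every minimizing $c$ thus gives an optimal $h^c$.

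Wherever the last term of (5) is nonzero, $\int\rho_t(f(x)-p(x)\cdot c(t))\,dt=\infty$. That term therefore vanishes almost everywhere when $J(c)<\infty$.

Conversely, let $h$ be optimal and put $c=c^h$. Then $c$ minimizes $J$, and (10) is an equality for almost every $t$. Choose a countable dense set of such $t$. For almost every $x$, the active numbers $h_i(x)-c_i(t)$ share a sign on this set, and by continuity for all $t\in[-\infty,\infty]$. At $t=\lambda(x)$ their $p$-weighted sum is zero, so they all vanish. Hence $h=h^c$. ∎

*Proof of Theorem 6.2.* Integrate (9) and (10) against $\ell''$ and apply (8), whose linear term has mean zero. This gives

$$R_\ell(h^c)\le\ell(0)+\int\Lambda_c(t)\,\ell''(dt),\qquad \ell(0)+\int\Lambda_{c^h}(t)\,\ell''(dt)\le R_\ell(h).$$

With Appendix C, these prove (6) and the optimality of $h^c$.

For the curves in question, $\Lambda_c(t)=\Phi(c(t))-(-t)_+$. A curve that minimizes $\Phi$ on every hyperplane therefore solves (6) for every loss.

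Conversely, suppose that $h$ is optimal for all losses. Then $c^h$, which does not depend on the loss, solves (6) for all of them. The loss $|y-t|$ has $\ell''=2\delta_t$. Every $z$ with $\sum_iz_i=F+t$ is the value at $t$ of the allowed curve $c_i(t')=z_i+(t'-t)/M$. Hence $\Phi(c^h(t))\le\Phi(z)$. ∎

*Proof of Proposition 6.3.* By the Jensen bound in Appendix C and Minkowski's inequality, the risk is finite exactly when $h_i\in L^r(p_i)$ for all $i$. Let $d_i\in L^r(p_i)$ satisfy $p\cdot d=0$. The derivative of the risk in direction $d$ is

$$\sum_i\int_Dp_i\,\psi_i(h_i)\,d_i\,dx,$$

and each term is integrable by Hölder's inequality. If the active values $\psi_i(h_i)$ agree, the derivative is zero, so $h$ is optimal by convexity.

Conversely, let $h$ be optimal. For $i\ne j$ and $B\subset\{p_i>1/n,\ p_j>1/n\}$, take $d_i=\mathbf 1_B/p_i$ and $d_j=-\mathbf 1_B/p_j$, with all other coordinates zero. We obtain $\int_B(\psi_i(h_i)-\psi_j(h_j))\,dx=0$ for all such $B$ and all $n$, which is the stated condition. ∎

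## E PROOFS FOR SECTION 7

Adding $Cp_1$ to $f$ and the constant $C$ to $h_1$ preserves every error. It also preserves straightness and minimality of $V$. In the examples below, $f/p_1$ is bounded, so this shift makes $f$ nonnegative.

*Proof of Theorem 7.1(a).* Extend $V$ and $W$ to all square-integrable vectors $d$, as the variance and the worst-case variance of $\sum_id_i(X_i)$. Then $\sqrt W$ is a seminorm. We have $V\le W$ because $\mathcal P$ contains the independent law, and $W\le mV$ by the Cauchy–Schwarz inequality.

Let $h$ minimize $W$. The quadratic $t\mapsto V(h^\circ+t(h-h^\circ))$ is minimal at zero, so $V(2h^\circ-h)=V(h)$. Consequently

$$2\sqrt{W(h^\circ)}\le\sqrt{W(h)}+\sqrt{W(2h^\circ-h)}\le\sqrt{W(h)}+\sqrt{mV(h)}\le(1+\sqrt m)\sqrt{W(h)}.\qquad∎$$

*Proof of Theorem 7.1(b).* Put $L=(1+\sqrt m)^2$ and take $0<\delta<1/L$. Let $D$ be the union of the sets

$$I_k=\{x\in\mathbb R:\delta^{k+1}<|x|\le\delta^k\},\qquad k=0,\dots,m.$$

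For $k\ge1$, set $p_i=1$ on $I_k$ if $i=k$, and $p_i=1/L$ otherwise. On $I_0$, let $p_i$ be the positive constant that normalizes it. Put $f=0$ on $I_0$ and $f(x)=\operatorname{sgn}(x)|x|^{-1/2}$ elsewhere, so that $F=0$.

The strategy $h_k=f\mathbf 1_{I_k}$ has $\mathrm Eh_k(X_k)^2=2\log(1/\delta)$. For $k<j$ and any joint law,

$$\mathrm E|h_k(X_k)h_j(X_j)|\le\sup|h_k|\cdot\mathrm E|h_j(X_j)|\le\delta^{-(k+1)/2}\cdot4\delta^{j/2}\le4.$$

Hence

$$\min W\le2m\log(1/\delta)+4m(m-1). \tag{11}$$

To construct the joint law, let $I_k'=\{u:\delta^{k+1}<|u|\le\delta^k/L\}$ for $k=1,\dots,m$. Map $u\in I_k'$ to the sample vector with $X_k=u$ and $X_i=Lu$ for $i\ne k$. Under this map, the image of Lebesgue measure on $\bigcup_kI_k'$ has $i$-th marginal density at most $p_i$. The remainders of the marginals all have the same mass. Adding their product, scaled to that mass, gives a law $P\in\mathcal P$.

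For $u\in I_k'$, all samples lie in $I_k$, where $p$ is constant. The estimator of a straight strategy is there a constant plus $a(s_k)\operatorname{sgn}(u)|u|^{-1/2}$, with

$$a(v)=\frac{v+(1-v)/\sqrt L}{v+(1-v)/L}=\frac{\sqrt L}{\sqrt L+1}\left(1+\frac{\sqrt L}{1+(L-1)v}\right).$$

This function is positive and convex on $[0,1]$, so $a^2$ is convex. Substitution gives $a(1/m)=(1+\sqrt m)/2$. Constants are orthogonal to odd functions on $I_k'$, and $\sum_ks_k=1$. By Jensen's inequality, the variance under $P$ is therefore at least

$$2\log\frac1{L\delta}\,\sum_{k=1}^ma(s_k)^2\ \ge\ 2m\kappa_m\log\frac1{L\delta}.$$

The ratio of this bound to the right side of (11) tends to $\kappa_m$ as $\delta\to0$. ∎

*Proof of Theorem 7.2(a).* Let $D=[-\frac12,\frac12]$ and $A=\{|x|<\varepsilon/2\}$, with $0<\varepsilon<\frac12$. Let $\gamma$ be odd, with $\gamma^2=1/\varepsilon$ almost everywhere on $A$ and $\gamma^2=1/(1-\varepsilon)$ elsewhere. Put $p_{1,2}=1\pm\frac12\sqrt\varepsilon\,\gamma$. Take $f=\gamma\mathbf 1_A$ if $r<2$, and $f=\gamma\mathbf 1_{D\setminus A}$ if $r>2$.

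We have $p_\Sigma=2$, $\int f=\int\gamma=0$, $\int f\gamma=1$ and $\int\gamma^2=2$. The fit (3) is thus $p\cdot\alpha=\gamma/2$. Its residual $e=f-\gamma/2$ satisfies $|e|=|\gamma|/2$ and has mean zero under both densities. The error of $h^\circ$ is $(e(X_1)+e(X_2))/2$, so conditioning on $X_1$ gives

$$R_\ell(h^\circ)\ge4^{-r}\int|\gamma|^r=4^{-r}\big(\varepsilon^{1-r/2}+(1-\varepsilon)^{1-r/2}\big).$$

By convexity, the balance heuristic has risk at most $\int|f|^r$. This equals $\varepsilon^{1-r/2}$ for $r<2$ and $(1-\varepsilon)^{1-r/2}$ for $r>2$. In both cases the ratio diverges as $\varepsilon\to0$. ∎

*Proof of Theorem 7.2(b).* We use the example of Sec. 4.2, in which $F=1$. The three values of $h^*$ form a triangle of width $1/\sqrt2>2/3$. Given a straight strategy $h$, one of these values, say $z$, is therefore at distance at least $1/3$ from its line.

Condition on both samples falling in the stratum $\{h^*=z\}$, and write the error as $z_1+z_2-1+\Delta$. The stratum has the same probability under both densities, and $p\cdot h=p\cdot z$ on it. Hence $\mathrm E\Delta=0$.

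On the part of the stratum with $k=1$, the vector $d=h-z$ is constant, with $2d_1+d_2=0$ and $\|d\|\ge1/3$. This gives $|d_1+d_2|\ge1/(3\sqrt5)>1/7$. Both samples have $k=1$ with conditional probability $2/9$, so

$$\mathrm E\Delta_+=\mathrm E(-\Delta)_+=\tfrac12\mathrm E|\Delta|\ge\tfrac1{63}.$$

If $z=(1,0)$, the conditioning event has probability $(1-2\varepsilon)^2\ge1/4$. The term $|y|$ of the loss then contributes at least $1/126$ to the risk. If $z=(0,0)$ or $z=(1,1)$, the event has probability $\varepsilon^2$, and the term $\varepsilon^{-2}(|y|-1)_+$ contributes at least $1/63$.

Every straight strategy thus has risk at least $1/126$, while the minimal risk is at most $2\varepsilon$. Taking $\varepsilon$ small completes the proof. ∎
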